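# The quadratic 0–1 knapsack problem with vertex series–parallel support and comparable costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic 0–1 knapsack problem with non-negative costs, where the non-zero quadratic costs lie within a constant factor of each other. For minimal and transitive vertex series–parallel graphs, and for every class of bounded clique-width, we give an approximation scheme with running time $n^{O(\log n(\log\log n)^3)}$. Under the Almost Exponential Time Hypothesis, the exponent for the transitive class cannot be lowered to $(\log n)^{1-\gamma}$ for any $\gamma>0$. The scheme stays quasi-polynomial if a decomposition of bounded mim-width is given. A second scheme handles unit weights. It yields polynomial time approximation schemes for the densest $k$-subgraph problem on chordal graphs, on permutation graphs, and on graphs given with a decomposition of bounded mim-width.

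*Keywords:* Knapsack problem; Densest subgraph; Dynamic programming; Approximation scheme; Width parameters

## 1. Introduction

An instance of the *quadratic 0–1 knapsack problem* (QKP) of Gallo et al. [12] consists of a *support* graph $G=(V,E)$ on $n$ vertices, a capacity $b$, weights $0\le a_i\le b$, and costs $c_i$ and $c_{ij}$. The task is to

$$
\begin{aligned}
\text{maximize }\ &F(X)=\sum_{i\in X}c_i+\sum_{ij\in E,\ i,j\in X}c_{ij}\\
\text{subject to }\ &a(X)=\sum_{i\in X}a_i\le b,\qquad X\subseteq V .
\end{aligned}
$$

The optimal value is denoted by OPT. We always assume $c_i\ge0$ for $i\in V$ and $c_{ij}>0$ for $ij\in E$. The *spread* $\rho$ is the ratio of the largest to the smallest quadratic cost, and we scale so that $1\le c_{ij}\le\rho$. The case $a_i=1$, $c_i=0$, $\rho=1$ is the *densest $k$-subgraph problem* (DkS).

Rader and Woeginger [22] gave a fully polynomial time approximation scheme for edge series–parallel supports, and proved strong NP-hardness for vertex series–parallel (VSP) supports. Pferschy and Schauer [21] extended the scheme to bounded treewidth and found a polynomial time approximation scheme (PTAS) for minor-free graphs. These positive results concern sparse graphs, and for a good reason: a complete support can imitate any other by making the unwanted costs tiny. But the hard instances in [22] use only the quadratic costs 1 and 2. This suggests a question that seems not to have been asked. *How well can QKP be approximated on dense structured supports, such as series–parallel orders, when the spread is bounded?*

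Most related work concerns DkS. It is polynomially solvable on cographs and NP-hard on chordal graphs [9], where the best guarantee known to us is a factor 3 [17]. Nonner [19] gave a PTAS for interval graphs, and Alimi et al. [1] recently gave one for convex bipartite graphs. On general graphs, sampling gives additive error $\varepsilon n^2$ in polynomial time [2] and $\varepsilon k^2$ in quasi-polynomial time [3]. DeHaan and Lee [11] obtained a PTAS for Max-2-CSP on interval graphs and on graphs of bounded rank-width. There one can afford an error proportional to $|E|$. In QKP, the error must be small compared with the value of an unknown and possibly tiny subgraph.

We prove the following results for fixed spread and fixed precision. All algorithms are deterministic.

- *Arbitrary weights.* There is an approximation scheme with running time $n^{O(\log n(\log\log n)^3)}$ for minimal and transitive VSP graphs, and for bounded clique-width. With one more factor $\log n$ in the exponent, it works for any given decomposition of bounded mim-width (Theorem 3.6).
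- *Unit weights.* For a given decomposition of bounded sim-width, the time is $n^{O(\log n)}$, and it is polynomial unless $\mathrm{OPT}=\Omega(b^2)$ (Theorem 4.5). This leads to a PTAS for DkS on chordal graphs and on graphs with a given decomposition of bounded mim-width (Theorem 4.6). The latter include the interval and convex bipartite graphs of [19] and [1], as well as permutation and circular-arc graphs.
- *Limits.* Under the Almost Exponential Time Hypothesis, quasi-polynomial time is needed for transitive VSP graphs, and minimal VSP graphs admit no PTAS. These bounds follow by short reductions from [7,18].

*Organization of the paper.* Section 2 introduces the graph classes. Section 3 gives the dynamic program for arbitrary weights, and Section 4 the scheme for unit weights. Section 5 contains the negative results, and Section 6 concludes. Running times omit a factor polynomial in the input length.

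## 2. Series–parallel graphs and decomposition trees

*Minimal vertex series–parallel* (MVSP) digraphs are built from single vertices by two operations: disjoint union, and disjoint union followed by adding all arcs from the sinks of the first operand to the sources of the second. In [22], a graph is called VSP if it has an orientation with the same transitive closure as some MVSP digraph. Taken literally, this is no restriction.

**Proposition 2.1.** *Every graph has such an orientation.*

**Proof.** Take a depth-first search forest. Every edge joins a vertex to one of its descendants, and we orient it towards the descendant. The transitive closure is that of the forest, and an out-forest is MVSP. □

We therefore use two narrower classes. A *minimal VSP graph* is the underlying graph of an MVSP digraph. A *transitive VSP graph*, or cograph, is the underlying graph of its transitive closure. The hard instances of [22] are complete bipartite, so they belong to both classes.

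A *decomposition tree* of $G$ is a rooted binary tree with leaf set $V$. Let $V_v$ be the set of leaves below node $v$. The *cut* at $v$ is the bipartite graph formed by the edges between $V_v$ and $V\setminus V_v$. For $t\ge1$, the tree has

- *module-width* at most $t$ if, for every $v$, the vertices of $V_v$ have at most $t$ different neighborhoods in $V\setminus V_v$;
- *mim-width* at most $t$ if no cut has an induced matching with $t+1$ edges;
- *sim-width* at most $t$ if no cut contains $t+1$ edges that form an induced matching of $G$ (see [15]).

Each condition implies the next.

The composition tree of a minimal VSP graph has module-width at most 4, because the outside neighbors of a vertex depend only on whether it is a source and whether it is a sink of the current operand. For a transitive VSP graph the module-width is 1. A graph of clique-width $t$ has a tree of module-width at most $t$. For fixed $t$, such trees need not be given. Their cuts have rank at most $t$ over GF(2), so the algorithm of Oum and Seymour [20] finds in polynomial time a tree with cut ranks at most $3t+1$. Its module-width is at most $2^{3t+1}$.

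For interval, permutation, circular-arc and convex bipartite graphs, a tree of mim-width at most 2 can be found in polynomial time [4].

A *cluster* is a set $V_p$, or a set $V_p\setminus V_q$ where $q$ is a proper descendant of $p$. There are $O(n^2)$ clusters. A *split* partitions a cluster into two clusters. We need the following form of the usual tree separator argument.

**Lemma 2.2.** *Let $A$ be a cluster and $X\subseteq A$.*

(a) *If $|X|\ge2$, then at most three splits partition $A$ into clusters that each contain at most $2|X|/3$ elements of $X$.*

(b) *For every real $g\ge1$, successive splits partition $A$ into at most $1+9|X|/g$ clusters that each contain at most $g$ elements of $X$.*

**Proof.** (a) If $A=V_p$, repeatedly descend to the child containing more elements of $X$. Stop at the first node $q$ with at most $2|X|/3$ of them. It contains more than $|X|/3$, so $V_q$ and $V_p\setminus V_q$ will do.

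If $A=V_p\setminus V_q$, list the subtrees that hang off the path from $p$ to $q$. Any consecutive ones form a cluster. Choose one such that at most half of $X$ precedes it and at most half follows it. Two splits isolate this subtree. If necessary, a third divides it as in the first case.

(b) Apply (a) as long as some cluster has more than $g$ elements of $X$. For each $j\ge0$, the treated clusters whose number of elements of $X$ lies in $(g(3/2)^j,\,g(3/2)^{j+1}]$ are pairwise disjoint. Hence (a) is applied at most $3|X|/g$ times, and each application adds at most three clusters. □

Finally we fix some notation. Put $c_{ij}=0$ for $ij\notin E$, and let $\deg(i,Z)$ be the number of neighbors of $i$ in $Z$. For $y\in\mathbb R^V$ put $c(i,y)=\sum_jc_{ij}y_j$ and $c(X,y)=\sum_{i\in X}c(i,y)$. A set $Y$ in the second argument stands for its indicator vector $\mathbf 1_Y$.

## 3. A dynamic programming algorithm

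In an edge series–parallel graph, two terminals separate a subproblem from the rest. Here a subproblem may interact with almost all other vertices. We show that a small weighted sample can play the role of the terminals.

### 3.1. Small samples

For disjoint sets $A,Z\subseteq V$ and $j\in Z$, let $\sigma_j$ be the maximum of $1/\deg(i,Z)$ over the neighbors $i\in A$ of $j$. If there is no such neighbor, let $\sigma_j=0$. Put $\sigma(A,Z)=\sum_{j\in Z}\sigma_j$. A decomposition tree has *sensitivity* at most $\sigma$, where $\sigma\ge1$, if $\sigma(A,Z)\le\sigma$ whenever $A$ and $Z$ lie on opposite sides of one of its cuts.

Sampling by sensitivities is due to Langberg and Schulman [16]. A much more general link between induced matchings and sparsification was found by Brakensiek and Guruswami [6].

**Lemma 3.1.** *A tree of module-width $t$ has sensitivity at most $t$. A tree of mim-width $t$ has sensitivity at most $t(1+\ln n)$.*

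**Proof.** For the first claim, partition $V_v$ into at most $t$ classes with equal outside neighborhoods. Suppose $A\subseteq V_v$. Bound each maximum $\sigma_j$ by a sum over one representative per class. Each representative then contributes at most 1 in total. Suppose instead $Z\subseteq V_v$, and let $Z'$ be the part of $Z$ in one class. Then $\sigma_j\le1/|Z'|$ for $j\in Z'$, so again each class contributes at most 1.

For the second claim, fix $d$ and consider the vertices $i\in A$ with $\deg(i,Z)\le d$. Take a minimal subset of them with the same joint neighborhood in $Z$. Each member has a private neighbor in $Z$, so there are at most $t$ members. Hence at most $td$ elements $j$ have $\sigma_j\ge1/d$. The $r$th largest $\sigma_j$ is therefore at most $t/r$. □

Now fix a tree of sensitivity at most $\sigma$ and a rational $0<\delta<1$. Let $R=\lceil96\rho\delta^{-2}\ln(8n)\rceil$. A *sample* is a vector with at most $4\sigma R$ non-zero entries, each a multiple of $\delta/8$ in $[0,n]$.

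**Lemma 3.2.** *Let $A$ be a cluster. Let $y$ be a vector whose support $Z$ is disjoint from $A$ and whose non-zero entries lie in $[1/2,1]$. Then there is a sample $z$, supported in $Z$, with*

$$(1-\delta)\,c(i,y)\le c(i,z)\le c(i,y)\qquad\text{for all } i\in A .$$

**Proof.** If $A=V_p\setminus V_q$, then $\sigma(A,Z)\le\sigma(A,Z\setminus V_p)+\sigma(A,Z\cap V_q)$. So $\sigma(A,Z)\le2\sigma$ for every cluster.

Select each $j\in Z$ independently with probability $p_j=\min\{1,R\sigma_j\}$. Put $z'_j=y_j/p_j$ if $j$ is selected, and $z'_j=0$ otherwise. With probability at least $1/2$, at most $4\sigma R$ elements are selected.

Fix $i\in A$ with a neighbor in $Z$. The sum $c(i,z')$ has mean $\mu=c(i,y)\ge\deg(i,Z)/2$. Its non-constant terms are at most $\rho\deg(i,Z)/R\le2\rho\mu/R$, and its constant terms can be cut into pieces no larger than this. By the Chernoff bound,

$$\Pr\bigl[\,|c(i,z')-\mu|>\delta\mu/4\,\bigr]\le2\exp\bigl(-\delta^2R/(96\rho)\bigr)\le1/(4n).$$

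Hence some outcome has at most $4\sigma R$ non-zero entries and relative error at most $\delta/4$ for all $i\in A$.

The non-zero entries of $(1-\delta/4)z'$ lie in $[1/4,n]$. Rounding them down to multiples of $\delta/8$ loses at most a fraction $\delta/2$. The resulting vector $z$ is as required, since $(1-\delta/4)(1+\delta/4)\le1$ and $(1-\delta/4)^2(1-\delta/2)\ge1-\delta$. □

### 3.2. The DP algorithm

Let $0<\varepsilon<1$. If no feasible set spans an edge, we have a classical knapsack instance and use the scheme of Ibarra and Kim [14]. Otherwise $L=\max\{1,\max_ic_i\}$ is a lower bound on OPT.

Applying Lemma 2.2(a) recursively with $X=A$ gives a new decomposition tree of depth $h=O(\log n)$. Its node sets $U_v$ are clusters of the original tree. We work on the new tree and set

$$K=\lfloor\log_2h\rfloor+1,\qquad \delta=\frac{\varepsilon}{4K},\qquad \theta=(1-\delta)^K,\qquad \Delta=\frac{\varepsilon L}{2n}.$$

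Note that $\theta^2\ge1-\varepsilon/2\ge1/2$. Let $\Psi$ be the set of vectors with at most $4\sigma RK$ non-zero entries, each a multiple of $\delta/8$ in $[0,n]$. For $z\in\Psi$ define $F_z(X)=F(X)+c(X,z)$.

The algorithm computes a family $\mathcal R_v$ of subsets of $U_v$ for every node $v$, from the leaves upwards.

- At a leaf $i$, the family is $\{\emptyset,\{i\}\}$.
- At a node $v$ with children $u$ and $w$, the *candidates* are the sets $X\cup Y$ with $X\in\mathcal R_u$ and $Y\in\mathcal R_w$. For every $z\in\Psi$ and every value that $\lfloor F_z/\Delta\rfloor$ takes on the candidates, $\mathcal R_v$ receives one candidate of minimum weight with this value.

The output is the best feasible set in the family of the root.

By construction, for every candidate $X$ and every $z\in\Psi$ there is $X'\in\mathcal R_v$ with

$$a(X')\le a(X)\quad\text{and}\quad F_z(X')\ge F_z(X)-\Delta. \tag{1}$$

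Since $0\le F_z\le3\rho n^3L$, each family has $O(|\Psi|\rho n^4/\varepsilon)$ members. The running time is thus $(n/\varepsilon)^{O(\sigma RK)}$.

For the analysis we must limit how often a vertex is resampled on the way down the tree. We use the binary counter of Bentley and Saxe [5]. Let $v$ have depth $d$. For $1\le\ell\le d$, consider the node at depth $\ell$ on the path from the root to $v$, and let $W_\ell$ be the set of its sibling. The sets $W_\ell$ partition $V\setminus U_v$.

The binary expansion of $d$ cuts $1,\dots,d$ into consecutive intervals whose lengths are strictly decreasing powers of two. The union of the $W_\ell$ over such an interval of length $2^r$ is a *block of rank $r$* at $v$. There are at most $K$ blocks, all of rank less than $K$. On passing to a child, the set $W_{d+1}$ and some blocks at $v$ merge into one block, whose rank exceeds all of theirs. The other blocks do not change.

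**Definition 3.3.** A *history* at $v$ is a vector $y$ with entries in $\{0,\theta,1\}$ that vanishes on $U_v$. A *summary* of $y$ at $v$ is a vector $z$ that vanishes on $U_v$ and has the following property. For every block $B$ at $v$, say of rank $r$, the restriction $z^B$ is a sample and

$$(1-\delta)^{r+1}c(i,y^B)\le c(i,z^B)\le(1-\delta)^rc(i,y^B)\qquad\text{for all }i\in U_v. \tag{2}$$

Every summary belongs to $\Psi$ and satisfies $c(i,z)\ge\theta\,c(i,y)$ for $i\in U_v$.

**Lemma 3.4.** *Let $z$ be a summary of a history $y$ at $v$, and let $u,w$ be the children of $v$ in either order. Let $y'$ have entries in $\{0,\theta,1\}$ and support in $U_w$. Then $y+y'$ has a summary $z'$ at $u$ with $c(i,z')\le c(i,z)+c(i,y')$ for all $i\in U_u$.*

**Proof.** Keep $z$ on the unchanged blocks. For the new block $B$, of rank $r$, apply Lemma 3.2 to the cluster $U_u$ and the vector $(1-\delta)^r(y+y')^B$. Its non-zero entries lie in $[\theta^2,1]$. This gives (2) for $B$.

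Every absorbed block $B'$ has rank less than $r$. So (2) at $v$ gives $(1-\delta)^rc(i,y^{B'})\le c(i,z^{B'})$. Summing over the blocks proves the inequality. □

Fix an optimal solution $X^*$, and put $X^*_v=X^*\cap U_v$.

**Lemma 3.5.** *For every node $v$, every history $y$ at $v$ and every summary $z$ of $y$, there is $X\in\mathcal R_v$ with $a(X)\le a(X^*_v)$ and*

$$F_z(X)\ge\theta^2F(X^*_v)+\theta\,c(X^*_v,y)-(|U_v|-1)\Delta. \tag{3}$$

**Proof.** At a leaf, take $X=X_v^*$. Now let $v$ have children $u$ and $w$, and assume that the lemma holds for both.

First use Lemma 3.4 and the hypothesis for $u$, with $y'=\theta\mathbf 1_{X^*_w}$. We obtain $X_u\in\mathcal R_u$ with $a(X_u)\le a(X^*_u)$ and

$$F_z(X_u)+\theta\,c(X_u,X_w^*)\ge\theta^2F(X_u^*)+\theta\,c(X^*_u,y)+\theta^2c(X_u^*,X_w^*)-(|U_u|-1)\Delta .$$

Next use Lemma 3.4 and the hypothesis for $w$, with $y'=\mathbf 1_{X_u}$. We obtain $X_w\in\mathcal R_w$ with $a(X_w)\le a(X^*_w)$ and

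$$F_z(X_w)+c(X_u,X_w)\ge\theta^2F(X_w^*)+\theta\,c(X^*_w,y)+\theta\,c(X_u,X_w^*)-(|U_w|-1)\Delta .$$

When we add the two inequalities, the term $\theta\,c(X_u,X^*_w)$ cancels. What remains is

$$F_z(X_u\cup X_w)\ge\theta^2F(X_v^*)+\theta\,c(X_v^*,y)-(|U_v|-2)\Delta .$$

Applying (1) to the candidate $X_u\cup X_w$ yields (3). □

At the root take $y=z=0$. Lemma 3.5 gives a feasible set of value at least $\theta^2\,\mathrm{OPT}-n\Delta\ge(1-\varepsilon)\mathrm{OPT}$. Together with Lemma 3.1, this proves our first main result.

**Theorem 3.6.** *Given a decomposition tree of sensitivity at most $\sigma$, QKP with non-negative costs, spread $\rho$ and arbitrary weights can be approximated within a factor $1-\varepsilon$ in time*

$$(n/\varepsilon)^{O(\sigma\rho\,\varepsilon^{-2}\log n\,(\log\log n)^3)}.$$

*For fixed $\rho$ and $\varepsilon$, this is $n^{O(\log n(\log\log n)^3)}$ on minimal and transitive VSP graphs and on every class of bounded clique-width. It is $n^{O(\log^2 n(\log\log n)^3)}$ if a tree of bounded mim-width is given.*

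## 4. An approximation scheme for unit weights

In this section all $a_i=1$. We may assume that $b$ is an integer with $b\le n$, and that $|X^*|=b$.

The scheme has three steps. First it buys small dense subgraphs until the remaining graph has treewidth $O(\mathrm{OPT}/b)$. Next it buys a few entire separators, which breaks the problem into independent pieces. Finally it solves each piece by sampling.

A small excess in cardinality is harmless. The losses caused by deleting single vertices from a set $X$ sum to at most $2F(X)$. So the cheapest deletion loses at most $2F(X)/|X|$. By repeating it, we can *trim* a set of size at most $(1+\alpha)b$ to a feasible set and keep a fraction $1-2\alpha$ of its value.

### 4.1. Best responses

The next lemma uses the part-by-part sampling of Goldreich et al. [13]. For $0<\eta<1$, let $s(\eta)$ be a number $s$ with the following property. For all $P,Z\subseteq V$ with $Z\neq\emptyset$, there are $i_1,\dots,i_s\in Z$ such that

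$$\Bigl|\,c(j,Z\setminus P)-\frac{|Z|}{s}\sum_{q:\ i_q\notin P}c_{ji_q}\Bigr|\le\eta\rho|Z|\qquad\text{for all }j\in V. \tag{4}$$

By Hoeffding's inequality, we can always take $s(\eta)=O(\eta^{-2}\log n)$. If $\rho=1$ and the neighborhoods of $G$ have VC-dimension at most $d$, we can take $s(\eta)$ to depend only on $d$ and $\eta$. This is the theorem of Vapnik and Chervonenkis [23], applied to the sets $N(j)\setminus P$.

**Lemma 4.1.** *Let $P_1,\dots,P_\ell$ be a partition of the vertex set, and let $F'$ be $F$ without the quadratic terms inside the parts. Given $\beta$ and $s$, one can list in time $n^{O(\ell s)}$ sets of size $\beta$ such that, for every $X$ of size $\beta$:*

(a) *some listed set $X'$ has $F'(X')\ge F'(X)-\rho\beta(|P_1|+\dots+|P_{\ell-1}|)/\sqrt s$;*

(b) *if $s=s(\eta)$, some listed set $X'$ has $F'(X')\ge F'(X)-2\eta\rho\beta^2$.*

**Proof.** Assume $\beta\ge1$. Start with $Z=X$ and treat the parts in order. For fixed $Z\setminus P_r$, the function $F'$ is linear in the choice within $P_r$. Vertex $j\in P_r$ has gain $c_j+c(j,Z\setminus P_r)$.

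Estimate the second term as in (4), from $s$ elements of $Z$. Replace $Z\cap P_r$ by the $|X\cap P_r|$ vertices of $P_r$ with the largest estimated gains, breaking ties by index. The loss in $F'$ is at most the sum of the absolute estimation errors over the vertices that enter or leave $Z$. For the last part use the exact gains, so that nothing is lost.

The final set depends only on the numbers $|X\cap P_r|$ and on the sampled elements. We enumerate all possibilities.

For uniformly random elements of $Z$, each estimate is unbiased and has standard deviation at most $\rho\beta/\sqrt s$. So for some choice the absolute errors over $P_r$ sum to at most $\rho\beta|P_r|/\sqrt s$. This proves (a). For (b), use (4) and note that at most $2|X\cap P_r|$ vertices enter or leave in step $r$. □

As a first consequence we get a version of the known additive approximation [3].

**Lemma 4.2.** *A feasible set of value at least $\mathrm{OPT}-3\eta\rho b^2$ can be found in time $n^{O(s(\eta)/\eta)}$.*

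**Proof.** Number the vertices, and try all partitions into $\ell=\lceil1/\eta\rceil$ intervals. In one of them, every interval contains at most $\lceil b/\ell\rceil$ elements of $X^*$. Then $F'(X^*)\ge\mathrm{OPT}-\eta\rho b^2/2$. Now apply Lemma 4.1(b) and use $F\ge F'$. □

### 4.2. An error proportional to the treewidth

Suppose that we have a tree decomposition with bags of at most $m$ vertices. Here $m$ is part of the input and may be large. Make the decomposition nice, with an empty root bag [10, Chapter 7]. Attach every vertex, as a new leaf, to the node that forgets it. Deleting branches without such leaves and suppressing nodes with one child gives a decomposition tree. All clusters in this subsection refer to that tree.

Orient every edge towards the end that is forgotten closer to the root. Then *the heads of the edges of any one cut lie in a single bag*. For the set of vertices forgotten at or below a node, this is the bag of that node. For a leaf $i$, it is the highest bag containing $i$.

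For a cluster $A$, let $H(A)$ be the set of heads of the edges with exactly one end in $A$. Then $|H(A)|\le2m$. For $Y\subseteq A$ define

$$F_A(Y)=F(Y)+\sum_{i\in Y}\ \sum_{j\notin A,\ i\to j}c_{ij}.$$

This is a QKP objective on $G[A]$ with increased linear costs. Fix $0<\delta<1$ and put $g=\lceil40m/\delta\rceil\le41m/\delta$.

**Lemma 4.3.** *For a cluster $A$ and $\beta\le\min\{g,|A|\}$, one can maximize $F_A$ over the subsets of $A$ of size $\beta$ up to an additive error $\delta\rho m\beta$, in time $n^{O(\delta^{-9})}$.*

**Proof.** If $\delta m<1$, then $g\le41/\delta^2$ and we enumerate all subsets. Otherwise let $Y^*$ be optimal. By Lemma 2.2(b), $A$ can be partitioned into at most $370/\delta^2$ clusters $A'$, each containing at most $\delta m$ elements of $Y^*$. We try all partitions into at most this many clusters.

For the right partition, let $B=A\cap\bigcup_{A'}H(A')$. Then $|B|\le740m/\delta^2$. Every edge inside $A\setminus B$ lies within one cluster $A'$. Hence $Y^*$ spans at most $\delta m\beta/2$ such edges.

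Divide $B$ as evenly as possible into $\ell=\lceil2220/\delta^3\rceil$ parts. The set $Y^*$ spans at most $\beta|B|/(2\ell)$ edges inside these parts. Add $A\setminus B$ as the last part, and apply Lemma 4.1(a) to $F_A$ with $s=\ell^2$. The total loss is at most

$$\frac{\delta\rho m\beta}{2}+\frac{\rho\beta|B|}{2\ell}+\frac{\rho\beta|B|}{\ell}\le\delta\rho m\beta. \qquad\square$$

If $b\le g$, we simply apply Lemma 4.3 to $A=V$. So assume $b>g$. For every partition of $V$ into clusters $A_1,\dots,A_p$ and all sets $Y_r\subseteq A_r$, we have

$$F\Bigl(\bigcup_rY_r\Bigr)\le\sum_rF_{A_r}(Y_r)\le F\Bigl(\bigcup_r\bigl(Y_r\cup H(A_r)\bigr)\Bigr). \tag{5}$$

Indeed, an edge between two clusters is counted in the middle sum only at its tail, and its head belongs to the set on the right.

Let $Y(A,\beta)$ be the set found by Lemma 4.3. We maximize $\sum_rF_{A_r}(Y(A_r,\beta_r))$ over all partitions obtained from $V$ by successive splits, subject to $p\le10b/g$, $\beta_r\le\min\{g,|A_r|\}$ and $\sum_r\beta_r=b$. This is a polynomial dynamic program. A state consists of a cluster, a number of pieces and a total cardinality. A transition either keeps the cluster as one piece, or tries all its splits and all ways of dividing the two numbers.

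By Lemma 2.2(b), one admissible choice has $\beta_r=|X^*\cap A_r|$ for all $r$. By Lemma 4.3 and the left inequality of (5), the maximum is at least $\mathrm{OPT}-\delta\rho mb$. The set on the right of (5) has at most $b+20mb/g\le(1+\delta/2)b$ vertices. We trim it and obtain the following theorem.

**Theorem 4.4.** *Consider QKP with unit weights, non-negative costs and $c_{ij}\le\rho$. Given a tree decomposition with bags of size at most $m$, a feasible set of value at least $(1-\delta)\mathrm{OPT}-\delta\rho mb$ can be found in time $n^{O(\delta^{-9})}$. The exponent does not depend on $m$.*

### 4.3. Buying the dense parts

Now let a decomposition tree of sim-width at most $t$ be given. Sparse graphs of bounded sim-width are known to have bounded treewidth [8]. We use a quantitative form of this fact.

Take a matching with $q$ edges in a cut. Among any $t+1$ of its edges, some two are joined by a further edge of $G$. By Turán's theorem, the $2q$ matched vertices span at least

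$$q+\frac q2\Bigl(\frac qt-1\Bigr)\ge\frac{q^2}{2t} \tag{6}$$

edges.

Let $0<\varepsilon\le1/4$. We may assume $\mathrm{OPT}>0$ and $b\ge8$. We run the algorithms for both of the following cases and return the better result.

*Case 1: $\mathrm{OPT}>\varepsilon b^2/(32t)$.* Lemma 4.2 with $\eta=\varepsilon^2/(96\rho t)$ gives value at least $(1-\varepsilon)\mathrm{OPT}$.

*Case 2: $\mathrm{OPT}\le\varepsilon b^2/(32t)$.* Put $q=\lceil4t\,\mathrm{OPT}/(\varepsilon b)\rceil$. Then $1\le q\le b/4$, and we try all values in this range.

Start with $S=\emptyset$. As long as some cut has a matching of $q$ edges that avoids $S$, add its $2q$ vertices to $S$. By (6), we always have

$$F(S)\ge\frac{q|S|}{4t}\ge\frac{|S|}{\varepsilon b}\,\mathrm{OPT}. \tag{7}$$

We claim that $|S|\le\varepsilon b$ throughout. If this holds before a step, then after the step $|S|\le\varepsilon b+b/2\le b$. So $S$ is feasible and $F(S)\le\mathrm{OPT}$. Now (7) gives $|S|\le\varepsilon b$ again.

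When the process stops, consider the instance on $G-S$ with capacity $b$ and linear costs $c_i+c(i,S)$. A set $Y$ has value $F(S\cup Y)-F(S)$ in it, so its optimum is at least $\mathrm{OPT}-F(S)$. If $q=1$, no edges remain and we solve it exactly.

Suppose $q\ge2$. By König's theorem, every cut of $G-S$ has a vertex cover of size at most $q-1$. Every vertex set $W$ with $|W|\ge2$ is divided by some cut into two parts of size at most $2|W|/3$, and the cover separates the two sides of this cut. Given such balanced separators, the standard recursion of Robertson and Seymour builds in polynomial time a tree decomposition with bags of size at most $4(q-1)+1$; see [10, Section 7.6]. We may therefore take

$$m=5(q-1)\le\frac{20t\,\mathrm{OPT}}{\varepsilon b}.$$

Theorem 4.4 with $\delta=\varepsilon^2/(20\rho t)$ gives a set $Y$ with $|Y|\le b$ and

$$F(S\cup Y)\ge(1-\delta)\mathrm{OPT}-\delta\rho mb\ge(1-2\varepsilon)\mathrm{OPT}.$$

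For every $q\ge 1$, the set $S\cup Y$ has at most $(1+\varepsilon)b$ vertices. Trimming it leaves value at least $(1-4\varepsilon)\mathrm{OPT}$.

The algorithm for Case 2 runs in polynomial time. Replacing $\varepsilon$ by $\varepsilon/4$ gives our second main result.

**Theorem 4.5.** *Fix $t$, $\rho$ and $\varepsilon$. Given a decomposition tree of sim-width at most $t$, QKP with unit weights, non-negative costs and spread $\rho$ can be approximated within a factor $1-\varepsilon$ in time $n^{O(\log n)}$. Polynomial time suffices for the instances with $\mathrm{OPT}\le\varepsilon b^2/(128t)$.*

**Theorem 4.6.** *The following problems have a PTAS.*

(a) *QKP with unit weights, non-negative linear costs and equal quadratic costs, when a tree of bounded mim-width is given. This includes DkS on permutation graphs and on circular-arc graphs.*

(b) *DkS on chordal graphs.*

**Proof.** (a) It suffices to bound the VC-dimension of the neighborhoods, since then $s(\eta)$ is constant in Case 1. Let the mim-width be $t$, and let $W$ be a shattered set with $|W|\ge2$. Some cut has distinct vertices $p_1,\dots,p_r\in W$ on one side and $p'_1,\dots,p'_r\in W$ on the other, where $r\ge|W|/3$. Choose vertices $x_j$ with $N(x_j)\cap W=\{p_j,p_j'\}$. At least $r/2$ of them lie on the same side, say that of the $p'_j$. Their edges $x_jp_j$ form an induced matching of the cut. Hence $|W|\le6t$.

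(b) For a chordal graph, we can compute a maximum clique and a tree decomposition whose bags are cliques. In the resulting tree of Section 4.2, the heads of any two disjoint edges of a cut are adjacent. So this tree has sim-width at most 1, as in [15]. Theorem 4.5 then handles $\mathrm{OPT}\le\varepsilon b^2/128$ in polynomial time.

Suppose that $\mathrm{OPT}>\varepsilon b^2/128$. If there is a clique of size $b$, it is optimal. Otherwise Theorem 4.4 applies with $m=b$ and $\delta=\varepsilon^2/256$. It loses at most $\delta\,\mathrm{OPT}+\delta b^2\le\varepsilon\,\mathrm{OPT}$. We return the best of the sets found. □

## 5. Negative results

The *Almost Exponential Time Hypothesis* (Almost-ETH) states that for every $\gamma>0$, 3SAT with $M$ clauses cannot be decided in time $O(2^{M^{1-\gamma}})$. Manurangsi [18] proposed it after the refutation of the Exponential Time Hypothesis. We use two known results.

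- Braverman et al. [7] transform a formula with $M$ clauses, in time $2^{\sqrt M(\log M)^{O(1)}}$, into a graph $\Gamma$ and an integer $k$. If the formula is satisfiable, $\Gamma$ has a $k$-clique. Otherwise any $k$ vertices span at most $(1-\varepsilon_0)\binom k2$ edges, where $\varepsilon_0>0$ is an absolute constant.
- Manurangsi [18, Theorem 1] implies the following under Almost-ETH, for every fixed $\beta>0$. No polynomial time algorithm distinguishes graphs with a $k$-clique from graphs in which any $k$ vertices span at most $\beta\binom k2$ edges.

**Theorem 5.1.** *Assume Almost-ETH, and consider QKP with $a_i=1$, $c_i=0$ and $c_{ij}\in\{1,2\}$.*

(a) *There is $\varepsilon>0$ such that, for every $\gamma>0$, no algorithm with running time $n^{O((\log n)^{1-\gamma})}$ achieves a factor $1-\varepsilon$ on transitive VSP graphs.*

(b) *There is no PTAS on minimal VSP graphs.*

**Proof.** (a) Take the complete graph on the vertices of $\Gamma$, which is transitive VSP, and let $b=k$. Give cost 2 to the edges of $\Gamma$ and cost 1 to the other pairs. The optimum is $2\binom k2$ in the satisfiable case, and at most $(2-\varepsilon_0)\binom k2$ otherwise. For $\varepsilon=\varepsilon_0/3$ and $\gamma<1$, the algorithm would decide 3SAT in time $2^{M^{1-\gamma/2}(\log M)^{O(1)}}$.

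(b) Given a graph $\Gamma$ and $k\ge4$, take the complete bipartite graph between two copies of its vertex set, and let $b=2k$. A pair has cost 2 if its ends are copies of equal or adjacent vertices, and cost 1 otherwise. A $k$-clique gives value $2k^2$.

Suppose that any $k$ vertices of $\Gamma$ span at most $\binom k2/16$ edges. By averaging, any set of at most $2k$ vertices spans at most $k^2/8$ edges. A feasible solution then contains at most $k^2$ pairs, of which at most $k+k^2/4$ have cost 2. Its value is at most $3k^2/2$. A PTAS would distinguish the two cases. □

Theorem 3.6 allows arbitrary weights, while Theorem 4.5 allows more graphs. The next result shows an obstacle to having both. Recall that split graphs are chordal, and hence have sim-width at most 1.

**Theorem 5.2.** *Consider QKP on split graphs with $c_i=0$, $c_{ij}=1$ and two different weights. An algorithm with guarantee $\alpha$ for it yields, by a polynomial reduction, an algorithm with guarantee $\alpha/29$ for DkS on arbitrary graphs. Under Almost-ETH, it therefore has no polynomial time constant-factor approximation.*

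**Proof.** Let $\Gamma$ have $N$ vertices, let $k\ge2$, and let $D\ge1$ be the optimal value of DkS. Make the vertices of $\Gamma$ a clique of items of weight $N^2$. For every vertex $v$, add $N^2$ copies of weight 1, each adjacent to the clique items that are neighbors of $v$ in $\Gamma$. Put $b=2kN^2$. An optimal $k$-set together with all its copies shows that $\mathrm{OPT}\ge2N^2D$.

Take a solution of value at least $\alpha\,\mathrm{OPT}$. It contains a set $X$ of at most $2k$ clique items, and at most $2kN^2$ copies. Let $Y$ consist of the $\min\{2k,N\}$ vertices of $\Gamma$ with the most neighbors in $X$. If $X\cup Y$ spans $e$ edges of $\Gamma$, the solution has value at most $N^2/2+2N^2e$. Hence $e\ge\alpha D-1/4$.

Repeatedly delete a vertex of minimum degree from $X\cup Y$ until at most $k$ remain. This keeps at least a fraction $k(k-1)/(4k(4k-1))\ge1/28$ of the edges. The better of this set and a single edge has value at least $\alpha D/29$. □

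## 6. Conclusion

With non-negative costs of bounded spread, QKP has a quasi-polynomial time approximation scheme on minimal and transitive VSP graphs. Under Almost-ETH, the best possible running time on the transitive class is $n^{(\log n)^{1\pm o(1)}}$ for every sufficiently small fixed precision, even with quadratic costs 1 and 2. For unit weights, only the instances with $\mathrm{OPT}=\Omega(b^2)$ can need more than polynomial time.

Two questions remain for arbitrary weights and bounded mim-width. We do not know whether the second factor $\log n$ in Theorem 3.6 is needed, or whether equal quadratic costs allow a PTAS.
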